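# Sharp limits on seed reuse for extreme quantile estimation with monotone stochastic black box computer models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling for stochastic black box computer models changes the input distribution and draws new internal noise in every run. The noise is hidden, but it can usually be replayed by fixing the random seed. This study determines how much that option can be worth for estimating the $(1-\alpha)$-quantile. We consider models with $d$ independent continuous inputs whose output is nondecreasing in each input for every seed, and we treat the noise distribution as unknown. Procedures are compared by their large-budget local minimax variance per run, on the probability scale, plus $\alpha^2$. For fixed $d$, we prove that the largest possible gain of seed reuse over the best fresh-seed procedure is $(1+o(1))\log^d(1/\alpha)/(2^d d!)$ as $\alpha\to0$. We also find the logarithm of this gain to first order, uniformly in $d$. The gain is $\alpha^{-o(1)}$ exactly when $d=o(\log(1/\alpha))$. The limits apply to all adaptive procedures, even those given an exact metamodel. They are matched by explicit models on which a search with a fixed seed beats every fresh-seed procedure. For one input and $\alpha=10^{-4}$, no procedure improves on optimal stochastic importance sampling by more than a factor of 7.3 in this criterion.

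**KEYWORDS** common random numbers, importance sampling, lower bound, reliability, variance reduction

## 1 | INTRODUCTION

This study asks how far importance sampling (IS) for stochastic computer models is from the best possible use of a simulation budget. Such a model receives an input $\mathbf X$ with a known density, generates hidden noise $\xi$, and returns an output $Y$. In wind turbine design, these are the wind speed, the turbulence and a structural load. The designer needs the quantile

$$y_\alpha=\inf\{y:\mathbb P(Y>y)\le\alpha\}$$

for a small probability of exceedance (POE) $\alpha$.

Because the distribution of $\xi$ cannot be changed, stochastic importance sampling (SIS) biases only the input (Choe, Byon, & Chen, 2015). Pan, Byon, Ko, and Lam (2020) develop an adaptive version for quantiles, called A-SIS. They show that, with the exact conditional POE, its limiting variance per run is at most the crude Monte Carlo (CMC) value $\alpha(1-\alpha)$. This leaves open how much further the variance can be reduced.

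One resource goes unused in these methods. A user who cannot see $\xi$ can usually still fix the seed that generates it, as in the turbulence generator TurbSim (Jonkman, 2009). The same noise can then be run against several inputs. A procedure can thus recognize a dangerous noise realization and explore it. Optimality results that assume new noise in every run do not cover such procedures.

We determine the worst-case value of this resource for models that are monotone in $d$ independent inputs for every seed. Let $L=\log(1/\alpha)$. Let $G_d(\alpha)$ be the largest ratio, over such models, between the best fresh-seed procedure and the best seed-reusing procedure. The ratio is taken in local minimax variance plus $\alpha^2$, as defined in Section 3.1. As $\alpha\to0$, we prove that

$$G_d(\alpha)\sim\frac{L^d}{2^d\,d!}\quad\text{for fixed }d,\qquad\quad G_d(\alpha)=\alpha^{-\varphi(c)+o(1)}\quad\text{if }d/L\to c\in(0,\infty),$$

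where $\varphi$ is an explicit function that increases from 0 to 1.

The result has two parts. First, one fixed density, which needs neither a metamodel nor adaptation, is within these factors of every procedure on every monotone model. The same then holds for SIS with its optimal density. Second, we construct models on which seed reuse gains these factors over every fresh-seed procedure. To our knowledge, these are the first matching bounds on the value of seed reuse in this problem.

Section 2 reviews related work. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 summarizes. All proofs are in the Appendix.

## 2 | BACKGROUND AND LITERATURE REVIEW

### 2.1 | Importance sampling with stochastic black box computer models

Let $p$ be the input density and $s(\mathbf x)=\mathbb P(Y>y_\alpha\mid\mathbf X=\mathbf x)$. With one run per input drawn from $q$, the IS estimator of the POE has second moment $\int sp^2/q$. Its minimum over $q$ is

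$$S=\Big(\int p\sqrt s\Big)^2, \tag{1}$$

attained at $q\propto p\sqrt s$ (Choe et al., 2015; Chen & Choe, 2019, Lemma 1). Ko and Byon (2022) study how to divide the budget between new inputs and replications.

A-SIS uses $m$ inputs and $n_T$ runs per iteration. For exact $s$ and unrounded allocations, Pan et al. (2020, Appendix A5) derive the limiting POE variance per run

$$V_A=\frac1m\Big(\int p\sqrt{s\{1+(n_T-1)s\}}\Big)^2+\frac{m-1}{m}\Big(\int p\sqrt{s(1-s)}\Big)^2-\frac{n_T\alpha^2}{m}. \tag{2}$$

All of these results assume independent noise across runs.

### 2.2 | Efficiency bounds and common random numbers

Armstrong (2022) shows that adaptive designs cannot beat the variance bound of the optimal Neyman allocation. There, each sampled unit yields one outcome, which corresponds to a new seed in every run. Common random numbers are mainly studied for comparing systems, where monotonicity gives guarantees of variance reduction (Glasserman & Yao, 1992).

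The closest lower bound comes from communication-constrained estimation. Lau and Scarlett (2026) show that estimating a mean from one bit per sample costs an unavoidable logarithmic factor under a variance constraint. When $d=1$, the failure indicator of a fresh run is one threshold bit about the seed. Our logarithm for $d=1$ is therefore a rare-event counterpart of theirs. We obtain its leading constant and treat every input dimension.

### 2.3 | Importance sampling for monotone events

We use the hazard scale and the hazard rate twisting density of Juneja and Shahabuddin (2002). Deo and Murthy (2021) develop black box IS for deterministic losses under tail regularity conditions. Our assumptions concern monotonicity rather than tails.

Lemma 3 below is a classical inequality from the theory of distributions with increasing failure rate average (Birnbaum, Esary, & Marshall, 1966; Block & Savits, 1980). Lemmas 1 and 2 and Theorem 1 follow standard arguments in asymptotic statistics and IS quantile estimation (Gill & Levit, 1995; Glynn, 1996; Chu & Nakayama, 2012). We include their proofs so that the upper and lower bounds refer to the same risk.

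## 3 | METHODOLOGY

### 3.1 | Simulation procedures and their risk

Let the input have $d$ independent coordinates with continuous distribution functions $F_i$. We use the hazard scale $T_i=-\log\{1-F_i(X_i)\}$, so the input density is

$$p(t)=e^{-|t|},\qquad t\in(0,\infty)^d,\qquad |t|=t_1+\dots+t_d.$$

We also write $p(A)$ for the probability of a set. Inequalities between vectors are coordinatewise.

A *model* consists of a seed distribution $\nu$ and a measurable function $M$. Its output is $Y=M(T,\xi)$, where $\xi\sim\nu$ is independent of $T$. Noise that depends on the input is covered, since the dependence can be placed in $M$. Let $\bar F(y)=\mathbb P(Y>y)$.

**Assumption 1** *$\bar F$ is continuous and has derivative $-f<0$ at $y_\alpha$.*

**Assumption 2** *For every $\xi$, the function $M(\cdot,\xi)$ is nondecreasing in each coordinate.*

Define

$$A_\xi=\{t:M(t,\xi)>y_\alpha\},\qquad g(\xi)=p(A_\xi),\qquad W=\mathbb E[g(\xi)^2].$$

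Then $\mathbb E g=\alpha$ and $W\ge\alpha^2$. The quantity $W$ is the probability that two runs with independent inputs and a common seed both fail.

A *procedure* makes at most $n$ runs and returns an estimate $\hat y_n$. For each run it chooses an input, and either a new seed drawn from $\nu$ or a seed used earlier. Its choices may depend on all past outputs and on private randomness. A *fresh-seed procedure* always takes a new seed.

A procedure that knows the model exactly needs no simulation, so a meaningful risk must allow some uncertainty. For a bounded function $h$ with $\mathbb E h(\xi)=0$, let $\nu_\theta=(1+\theta h)\nu$, and let $y_\alpha(\theta)$ be the resulting quantile. The local risk of a procedure is

$$R=\sup_h\ \lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup_{|\theta|\le c/\sqrt n}\ nf^2\,\mathbb E_\theta\big[\{\hat y_n-y_\alpha(\theta)\}^2\big]. \tag{3}$$

The factor $f^2$ puts the risk on the POE scale, on which CMC has risk $\alpha(1-\alpha)$.

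Let $V_F$ be the infimum of $R$ over fresh-seed procedures, and let $V_R\le V_F$ be the infimum over all procedures. Procedures may be tailored to $(M,\nu)$, so they may use the exact metamodel at $\theta=0$. The *gain from seed reuse* is

$$G_d(\alpha)=\sup\frac{V_F+\alpha^2}{V_R+\alpha^2}, \tag{4}$$

where the supremum is over models with $d$ inputs that satisfy Assumptions 1 and 2. Adding $\alpha^2$ turns variances into second moments. It keeps the ratio from being driven by models on which both variances are already negligible.

**Lemma 1** *Suppose that Assumption 1 holds, and fix $h$. Suppose that the data of a procedure have likelihood ratio $\prod_{j=1}^n(1+\theta D_j)$ with respect to $\theta=0$. Here the $D_j$ are uniformly bounded martingale differences under $\theta=0$, with conditional second moments at most $I>0$. Then $R\ge(\mathbb E[hg])^2/I$.*

**Lemma 2** *Suppose that Assumption 1 holds. Consider a rule that makes a bounded number of runs on one new seed, with mean number $\bar c$. Suppose that it returns a nonnegative, uniformly bounded, nonincreasing and right-continuous function $Z$ with*

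$$\mathbb E[Z(y)\mid\xi]=p\{t:M(t,\xi)>y\}\quad\text{for all }y\text{ and }\xi. \tag{5}$$

*Then $V_R\le\bar c\operatorname{Var}Z(y_\alpha)$. If the rule makes exactly one run, then $V_F\le\operatorname{Var}Z(y_\alpha)$.*

The procedure behind Lemma 2 averages independent copies of $Z$ and inverts the average at $\alpha$.

### 3.2 | Limits on improving stochastic importance sampling

The first bound needs no monotonicity. It is the variance that would remain if the input could be integrated out exactly for each seed.

**Theorem 1** *Under Assumption 1, $V_R\ge W-\alpha^2$. The bound holds even if each seed reveals the whole function $M(\cdot,\xi)$.*

To compare IS with this bound, let $p_\gamma(t)=\gamma^de^{-\gamma|t|}$. A set $A$ is *increasing* if $t\in A$ and $t'\ge t$ imply $t'\in A$.

**Lemma 3** *For every increasing Borel set $A$ and every $\gamma\ge1$, $p_\gamma(A)\le p(A)^\gamma$.*

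We use two kinds of IS density. The first is $p_\eta$ with $0<\eta\le1$. The second is

$$q_\varepsilon(t)\propto\min\{1,e^{\lambda-|t|}\},\qquad \lambda=\log\frac{2^d}{\varepsilon\alpha},\qquad 0<\varepsilon\le1 .$$

Define

$$\Lambda_d(\alpha,\varepsilon)=\frac{1+\varepsilon}{2^d}\sum_{j=0}^d\frac{\lambda^j}{j!},\qquad \psi_d(x)=\min_{0<\eta\le1}\big[\eta x-d\log\{\eta(2-\eta)\}\big],$$

$$\Gamma_d(\alpha)=\min\Big\{\min_{0<\varepsilon\le1}\Lambda_d(\alpha,\varepsilon),\ e^{\psi_d(L)}\Big\}.$$

**Theorem 2** *There is a density $q$, depending only on $d$ and $\alpha$, such that every model satisfying Assumptions 1 and 2 obeys*

$$\max\{S,\ V_F+\alpha^2\}\ \le\ \int\frac{sp^2}{q}\ \le\ \Gamma_d(\alpha)\,W\ \le\ \Gamma_d(\alpha)\,(V_R+\alpha^2). \tag{6}$$

*In place of Assumption 2, it suffices that every $A_\xi$ is increasing.*

Thus an exact metamodel, adaptation and seed reuse together improve on this one density by at most the factor $\Gamma_d(\alpha)$. The bound carries over to A-SIS.

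**Corollary 1** *Under the conditions of Theorem 2, the quantity in (2) satisfies*

$$V_A\le\Big\{\Gamma_d(\alpha)+\frac2m\sqrt{n_T\,\Gamma_d(\alpha)}\Big\}(V_R+\alpha^2).$$

### 3.3 | Attaining the limits by seed reuse

We next show that the gain allowed by Theorem 2 can be realized by running the black box. The idea is to locate the failure set of a seed before sampling it.

---

**Algorithm 1.** Processing one seed

*Initialization:* Choose $\varepsilon\in(0,1)$ and a search rule. Draw a new seed $\xi$.

1. Apply the search rule with seed $\xi$. It returns either $B=\emptyset$ or an orthant $B=\{t:t\ge c\}$.
2. If $B\ne\emptyset$, draw $T'$ from $p$ conditioned on $B$, and run $(T',\xi)$.
3. Draw $\chi\sim\text{Bernoulli}(\varepsilon)$. If $\chi=1$, draw $T''\sim p$ and run $(T'',\xi)$.
4. Return the following function, omitting any term whose run was not made:

$$Z(y)=p(B)\,\mathbb I\{M(T',\xi)>y\}+\frac{\chi}{\varepsilon}\,\mathbb I\{T''\notin B,\ M(T'',\xi)>y\}.$$

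---

The two terms estimate the failure probability inside and outside $B$. Hence (5) holds for every model and every search rule, with or without monotonicity. Step 3 plays the role of defensive sampling (Hesterberg, 1995).

The *bisection rule* uses a threshold $y_0$, a step $\Delta=\varepsilon/d$ and $N_0=\lceil L/\Delta\rceil$ grid points. It first runs $t^*=(N_0\Delta,\dots,N_0\Delta)$, and returns $\emptyset$ if the output is at most $y_0$. Otherwise it treats each coordinate $i$ in turn. Keeping the other coordinates at $N_0\Delta$, it bisects for the least $j\in\{1,\dots,N_0\}$ at which $t_i=j\Delta$ gives an output above $y_0$. It then sets $c_i=(j-1)\Delta$. After the first run, Steps 1 and 2 together use at most

$$K=1+d\lceil\log_2N_0\rceil$$

further runs.

In our models, most seeds are harmless, and almost all the others fail on an orthant $\{t\ge a\}$ with a random corner $a$. For a finite nonzero measure $\mu$ on corners, define

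$$J(\mu)=\int\sqrt{\mu\{a:a\le t\}}\;p(t)\,dt,\qquad Q(\mu)=\int e^{-2|a|}\mu(da),\qquad \rho(\mu)=\frac{J(\mu)^2}{Q(\mu)}.$$

The ratio $\rho(\mu)$ does not change when $\mu$ is rescaled.

**Theorem 3** *Let $0<\varepsilon\le1/10$, and suppose that $\ell=L-\log(2K/\varepsilon)$ is positive. For every finite nonzero measure $\mu$ on $\{a\in[0,\infty)^d:|a|\le\ell\}$, there is a model satisfying Assumptions 1 and 2 with*

$$V_F\ge(1-5\varepsilon)\,\rho(\mu)\,(V_R+\alpha^2),\qquad V_R+\alpha^2\le(1+4\varepsilon)W,\qquad \alpha^2\le\varepsilon W .$$

*The upper bound on $V_R$ is achieved by Algorithm 1 with the bisection rule.*

On these models Theorem 1 is nearly attained, and the term $\alpha^2$ in (4) is negligible. Suitable choices of $\mu$ give the main result.

**Theorem 4** *The gain (4) over models satisfying Assumptions 1 and 2 has the following properties.*

*(a) For all $d$ and $\alpha$, $G_d(\alpha)\le\Gamma_d(\alpha)$.*

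*(b) For fixed $d$, as $\alpha\to0$,*

$$G_d(\alpha)=\Big\{1+O\Big(\frac{\log L}{L}\Big)\Big\}\frac{L^d}{2^d\,d!}.$$

*(c) There is an absolute constant $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $d\ge1$,*

$$\psi_d(L)-6\sqrt{\psi_d(L)}\ \le\ \log G_d(\alpha)\ \le\ \psi_d(L).$$

Solving the minimization gives $\psi_d(L)=L\,\varphi(d/L)$, where

$$\varphi(c)=\eta_c-c\log\{\eta_c(2-\eta_c)\},\qquad \eta_c=1+c-\sqrt{1+c^2}.$$

The function $\varphi$ increases from 0 to 1, and $\varphi(1)\approx0.774$. Hence $G_d(\alpha)=\alpha^{-o(1)}$ if and only if $d=o(L)$. If $d/L\to\infty$, then $G_d(\alpha)=\alpha^{-1+o(1)}$, which is the whole range between the second moment $\alpha$ of CMC and the minimum $\alpha^2$.

Theorem 4 concerns the worst case. For one input, we can also determine $V_R+\alpha^2$ on every monotone model, up to a constant factor.

**Theorem 5** *If $d=1$ and Assumptions 1 and 2 hold, then $W-\alpha^2\le V_R\le6W$.*

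**Remark 1** Monotonicity cannot be dropped. There is a Borel bijection from $(0,\infty)$ to $(0,\infty)^d$ that preserves the input distribution (Kechris, 1995, Theorem 17.41). Composing with it changes neither $V_F$ nor $V_R$. By Theorem 4(c), nonmonotone models with a single input therefore reach the gain $\alpha^{-1+o(1)}$.

## 4 | EXAMPLES

All numbers in this section are evaluations of formulas rather than simulation results.

### 4.1 | Size of the bound

Table 1 gives upper bounds on $\Gamma_d(\alpha)$ at $\alpha=10^{-4}$, the level used by Pan et al. (2020). For their baseline setting $m=30$ and $n_T=100$, Corollary 1 gives $V_A\le9.1(V_R+\alpha^2)$ on every monotone model with one input.

**TABLE 1** Upper bounds on $\Gamma_d(10^{-4})$, from $\Lambda_d(10^{-4},0.1)$ for $d\le5$ and from $e^{\psi_d(L)}$ for $d=10$

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Bound | 7.3 | 27 | 73 | 312 | 1435 |

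### 4.2 | Additive exponential noise

Let $Y=T+\xi$, where $\xi$ is exponential with rate 2, and write $y=y_\alpha$. Then $s(t)=\min\{1,e^{-2(y-t)}\}$ and $g(\xi)=\min\{1,e^{-(y-\xi)}\}$. Direct integration gives

$$\alpha=2e^{-y}-e^{-2y},\qquad S=(1+y)^2e^{-2y},\qquad W=(1+2y)e^{-2y}.$$

Thus $S/W\sim L/2$, the extremal value in Theorem 4(b). At $\alpha=10^{-4}$, the ratio is about 5.7, against the bound 7.3. By Theorem 5, seed reuse improves on (1) by a factor of order $L$ for this model. Because of the constant 6, that guarantee matters only at smaller $\alpha$.

### 4.3 | The Gaussian examples of Pan et al.

Their first example can be written as $Y=X+\xi$, with independent $X\sim N(0,25)$ and $\xi\sim N(0,1)$. It is monotone with $d=1$. Two outputs with a common seed have correlation $1/26$, so the bivariate normal tail gives $W=\alpha^{52/27+o(1)}$. By Theorem 1, every procedure has relative risk $R/\alpha^2\ge\alpha^{-2/27+o(1)}$.

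Their second example can be written as $Y=\|\mathbf X\|+\|\mathbf X\|^{1/2}\xi$, with $\xi\sim N(0,1)$. When $y_\alpha>0$, each failure set is increasing in $\|\mathbf X\|$. Theorem 2 and Corollary 1 therefore apply with $d=1$, whatever the dimension of $\mathbf X$.

## 5 | SUMMARY

For monotone models with a fixed number of independent inputs, the second moment of optimal SIS can be improved by at most $(1+o(1))\log^d(1/\alpha)/(2^dd!)$, and seed reuse attains this factor on explicit models. The possible improvement becomes a power of $1/\alpha$ once $d$ is comparable to $\log(1/\alpha)$.

The risk lets the budget grow at fixed $\alpha$, so the results do not describe small budgets. It also leaves the seed distribution unrestricted, and a correct parametric model for the noise may permit lower variance. We do not claim that wind turbine loads satisfy Assumption 2. Determining $V_R$ for each individual model with $d\ge2$ remains open.

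## REFERENCES

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Birnbaum, Z. W., Esary, J. D., & Marshall, A. W. (1966). A stochastic characterization of wear-out for components and systems. *Annals of Mathematical Statistics*, *37*, 816–825.

Block, H. W., & Savits, T. H. (1980). Multivariate increasing failure rate average distributions. *Annals of Probability*, *8*, 793–801.

Chen, Y.-C., & Choe, Y. (2019). Importance sampling and its optimality for stochastic simulation models. *Electronic Journal of Statistics*, *13*, 3386–3423.

Choe, Y., Byon, E., & Chen, N. (2015). Importance sampling for reliability evaluation with stochastic simulation models. *Technometrics*, *57*, 351–361.

Chu, F., & Nakayama, M. K. (2012). Confidence intervals for quantiles when applying variance-reduction techniques. *ACM Transactions on Modeling and Computer Simulation*, *22*, Article 10.

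Deo, A., & Murthy, K. (2021). Efficient black-box importance sampling for VaR and CVaR estimation. arXiv:2106.10236.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Glasserman, P., & Yao, D. D. (1992). Some guidelines and guarantees for common random numbers. *Management Science*, *38*, 884–908.

Glynn, P. W. (1996). Importance sampling for Monte Carlo estimation of quantiles. In *Proceedings of the 2nd St. Petersburg Workshop on Simulation*.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, *37*, 185–194.

Jonkman, B. J. (2009). *TurbSim user's guide: Version 1.50*. Technical Report NREL/TP-500-46198.

Juneja, S., & Shahabuddin, P. (2002). Simulating heavy tailed processes using delayed hazard rate twisting. *ACM Transactions on Modeling and Computer Simulation*, *12*, 94–118.

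Kechris, A. S. (1995). *Classical descriptive set theory*. New York: Springer.

Ko, Y. M., & Byon, E. (2022). Optimal budget allocation for stochastic simulation with importance sampling: Exploration vs. replication. *IISE Transactions*, *54*, 881–893.

Lau, I., & Scarlett, J. (2026). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

Pan, Q., Byon, E., Ko, Y. M., & Lam, H. (2020). Adaptive importance sampling for extreme quantile estimation with stochastic black box computer models. *Naval Research Logistics*. doi:10.1002/nav.21938.

## APPENDIX: PROOFS AND DERIVATIONS

### A1 | Proof of Lemma 1

**(1) The perturbed quantile.** Let $g_y(\xi)=p\{t:M(t,\xi)>y\}$ and $H(y)=\mathbb E[hg_y]$. The POE under $\nu_\theta$ is $\bar F_\theta=\bar F+\theta H$. Since $g_y$ is monotone in $y$,

$$|H(y)-H(y')|\le\|h\|_\infty|\bar F(y)-\bar F(y')|. \tag{A1}$$

Hence $\bar F_\theta$ is continuous. With $H_0=H(y_\alpha)=\mathbb E[hg]$, we have for every fixed $x$

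$$\bar F_\theta(y_\alpha+\theta x)=\alpha+\theta(H_0-fx)+o(\theta).$$

Taking $x$ on either side of $H_0/f$ gives

$$y_\alpha(\theta)=y_\alpha+\theta H_0/f+o(\theta). \tag{A2}$$

**(2) The information bound.** We may assume $H_0\ne0$. Let $|D_j|\le\bar D$. The score is $\sum_jD_j/(1+\theta D_j)$. Under $\theta$, its $j$th term has conditional mean zero and conditional second moment

$$\mathbb E_0\Big[\frac{D_j^2}{1+\theta D_j}\,\Big|\,\text{past}\Big]\le\frac{I}{1-|\theta|\bar D}.$$

The Fisher information is therefore at most $nI/(1-|\theta|\bar D)$.

The van Trees inequality (Gill & Levit, 1995) applies to a likelihood that is absolutely continuous in $\theta$ with mean-zero score, and to an absolutely continuous prior that vanishes at the ends of its interval. It states that the Bayes mean squared error for $\theta$ is at least the reciprocal of the sum of the average Fisher information and the information of the prior.

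Take $\delta=c/\sqrt n$ and the prior $\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$ on $[-\delta,\delta]$, whose information is $\pi^2/\delta^2$. Applying the inequality to the estimator $f(\hat y_n-y_\alpha)/H_0$ gives

$$\sup_{|\theta|\le\delta}nf^2\,\mathbb E_\theta\big[(\hat y_n-y_\alpha-\theta H_0/f)^2\big]\ge\frac{H_0^2}{I/(1-\delta\bar D)+\pi^2/c^2}.$$

By (A2), replacing $y_\alpha+\theta H_0/f$ with $y_\alpha(\theta)$ changes the root mean squared error by $o(n^{-1/2})$, uniformly in $|\theta|\le\delta$. Let $n\to\infty$ and then $c\to\infty$. ∎

### A2 | Proof of Lemma 2

Fix $c_1>\bar c$. For a one-run rule, take $c_1=1$. Apply the rule to $N=\lfloor n/c_1\rfloor$ seeds, let $\bar Z$ be the average, and put $\hat y=\inf\{y:\bar Z(y)\le\alpha\}$. Report $\hat y$ clipped to $[-n,n]$. If the budget runs out, use the completed seeds instead.

Fix $h$, $c$ and any sequence $|\theta_n|\le c/\sqrt n$. The mean cost per seed under $\theta_n$ tends to $\bar c$. By Hoeffding's inequality, the budget runs out with exponentially small probability, and never does for a one-run rule. Because of the clipping, this event does not affect the limiting risk.

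**(1) Limit distribution.** Put $y_n=y_\alpha(\theta_n)$. By (A2), $y_n-y_\alpha=O(N^{-1/2})$. Monotonicity and right-continuity give

$$\{\sqrt N(\hat y-y_n)\le x\}=\{\bar Z(y_n+x/\sqrt N)\le\alpha\}.$$

By (5), (A1) and Assumption 1, each summand on the right has mean $\alpha-fx/\sqrt N+o(N^{-1/2})$.

Its variance tends to $\sigma^2=\operatorname{Var}Z(y_\alpha)$. Indeed, $Z$ is bounded, $\mathbb E_0|Z(y)-Z(y_\alpha)|=|\bar F(y)-\alpha|$, and $\nu_{\theta_n}\to\nu$ in total variation. The Lindeberg theorem, or Chebyshev's inequality if $\sigma=0$, yields

$$\sqrt N(\hat y-y_n)\Rightarrow N(0,\sigma^2/f^2).$$

**(2) Uniform integrability.** Let $Z\le Z_{\max}$. Choose $\delta>0$ so that $|\bar F(y_\alpha\pm u)-\alpha|\ge fu/2$ for $0\le u\le\delta$. For $4c\|h\|_\infty/f\le x\le\delta\sqrt N$, we then have

$$\bar F_{\theta_n}(y_\alpha+x/\sqrt N)\le\alpha-\frac{fx}{4\sqrt N},\qquad \bar F_{\theta_n}(y_\alpha-x/\sqrt N)\ge\alpha+\frac{fx}{4\sqrt N}.$$

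Hoeffding's inequality gives, for these $x$,

$$\mathbb P_{\theta_n}(\sqrt N|\hat y-y_\alpha|>x)\le2\exp\{-f^2x^2/(8Z_{\max}^2)\}.$$

Deviations beyond $\delta\sqrt N$ thus have exponentially small probability, and the clipping makes their contribution vanish. The squared normalized error is therefore uniformly integrable.

Since the sequence $\theta_n$ was arbitrary, $R=c_1\sigma^2$. Let $c_1\downarrow\bar c$. ∎

### A3 | Proof of Theorem 1

Assume $W>\alpha^2$, since otherwise there is nothing to prove. A procedure uses at most $n$ seeds, so we may reveal $n$ independent seeds to it in advance. Take $h=g-\alpha$. The likelihood ratio is $\prod_j\{1+\theta h(\xi_j)\}$, and $\mathbb E h^2=\mathbb E[hg]=W-\alpha^2$. Lemma 1 gives the result. ∎

### A4 | Proof of Lemma 3

We use induction on $d$, the case $d=0$ being trivial. Let $u(x)$ be the probability, under the $(d-1)$-dimensional input law, of the section of $A$ at $t_d=x$. The sections are increasing sets, so the induction hypothesis gives

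$$p_\gamma(A)\le\int_0^\infty\gamma\{u(x)e^{-x}\}^\gamma dx .$$

Since $u$ is nondecreasing, $U(x)=\int_x^\infty u(z)e^{-z}dz\ge u(x)e^{-x}$. The integrand is therefore at most $-\gamma U(x)^{\gamma-1}U'(x)$ almost everywhere. The integral is at most $U(0)^\gamma=p(A)^\gamma$. ∎

### A5 | Proofs of Theorem 2 and Corollary 1

For both kinds of density, $p/q$ is bounded. Draw $T\sim q$ and set $Z(y)=\mathbb I\{M(T,\xi)>y\}\,p(T)/q(T)$. Lemma 2 and (1) give the first inequality in (6), and Theorem 1 gives the last. It remains to bound

$$\int\frac{sp^2}{q}=\mathbb E\int_{A_\xi}\frac{p^2}{q}.$$

**(1) The density $q_\varepsilon$.** Let $w(t)=\max\{2^de^{-|t|},\varepsilon\alpha\}$, so that $q_\varepsilon=p/(Cw)$. The simplex $\{|t|\le\lambda\}$ has volume $\lambda^d/d!$, and $p\{|t|>\lambda\}=e^{-\lambda}\sum_{j<d}\lambda^j/j!$. Hence

$$C=\int\frac pw=2^{-d}\sum_{j=0}^d\frac{\lambda^j}{j!}.$$

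Since $wp\le p_2+\varepsilon\alpha p$, Lemma 3 gives

$$\mathbb E\int_{A_\xi}\frac{p^2}{q_\varepsilon}\le C\,\mathbb E[g^2+\varepsilon\alpha g]=C(W+\varepsilon\alpha^2)\le\Lambda_d(\alpha,\varepsilon)W.$$

**(2) The density $p_\eta$.** Here $p^2/p_\eta=\{\eta(2-\eta)\}^{-d}p_{2-\eta}$. By Lemma 3, Jensen's inequality and $W\ge\alpha^2$,

$$\mathbb E\,p_{2-\eta}(A_\xi)\le\mathbb E g^{2-\eta}\le W^{1-\eta/2}\le e^{\eta L}W .$$

The best $\eta$ gives the bound $e^{\psi_d(L)}W$. Choosing the better of the two densities proves Theorem 2.

**(3) Corollary 1.** In (2), use $\sqrt{s\{1+(n_T-1)s\}}\le\sqrt s+\sqrt{n_T}\,s$ and $\sqrt{s(1-s)}\le\sqrt s$. This gives

$$V_A\le S+\frac{2\alpha}{m}\sqrt{n_TS}.$$

Now use $S\le\Gamma_d(\alpha)W$, $\alpha\le\sqrt W$ and Theorem 1. ∎

### A6 | Proof of Theorem 3

**(1) The model.** Rescale $\mu$ so that $\int e^{-|a|}\mu(da)=(1+\varepsilon)\alpha$. Its total mass $r$ then satisfies

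$$r\le(1+\varepsilon)\alpha e^{\ell}=\frac{(1+\varepsilon)\varepsilon}{2K}<\frac\varepsilon K .$$

Write $b(t)=\mu\{a:a\le t\}$, $J=J(\mu)$ and $Q=Q(\mu)$. The function $b$ is nondecreasing and at most $r$.

Let $\omega>0$ be small. A seed consists of an increasing set $E$ and an independent uniform variable $U$ on $(0,1)$. The set has one of three types:

- With probability $r$, it is the orthant $\{t\ge a\}$, where $a\sim\mu/r$.
- With probability $\omega$, it is the level set $\{t:\sqrt{b(t)}>U'\}$, where $U'$ is another independent uniform variable.
- With probability $1-r-\omega$, it is empty.

Define $M(t,\xi)=U+\mathbb I\{t\in E\}$. Assumption 2 holds, and

$$b_\omega(t):=\mathbb P(t\in E)=b(t)+\omega\sqrt{b(t)},\qquad \int b_\omega\,p=(1+\varepsilon)\alpha+\omega J .$$

The POE is continuous and equals $(2-y)\int b_\omega p$ on $[1,2]$. Thus Assumption 1 holds with $y_\alpha=2-v\in(1,2)$, where

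$$v=\frac{\alpha}{(1+\varepsilon)\alpha+\omega J}\ \longrightarrow\ \frac1{1+\varepsilon}\qquad(\omega\downarrow0).$$

Moreover, $g=p(E)\,\mathbb I\{U>1-v\}$, so $W\ge vQ$. Since $g$ vanishes on the empty type, the Cauchy–Schwarz inequality gives $\alpha^2\le(r+\omega)W$. This is at most $\varepsilon W$ for small $\omega$.

**(2) Fresh seeds.** Let $h$ equal $1/\omega$ on the level-set type, $-1/(1-r-\omega)$ on the empty type, and 0 on the orthant type. Passing to $\nu_\theta$ replaces $\omega$ with $\omega+\theta$. Also, $\mathbb E[hg]=vJ$.

A fresh run at $t$ returns $U$ plus an independent Bernoulli variable with mean $b_\omega(t)+\theta\sqrt{b(t)}$. Its likelihood ratio is $1+\theta D$, where

$$D=\frac{\sqrt b}{b_\omega}\ \text{ if the output exceeds 1},\qquad D=-\frac{\sqrt b}{1-b_\omega}\ \text{ otherwise},$$

and $D=0$ if $b(t)=0$. The variable $D$ has mean zero and is bounded by $\|h\|_\infty$. Since $b\le b_\omega\le r+\omega$, every input with $b(t)>0$ gives

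$$\mathbb E D^2=\frac{b}{b_\omega(1-b_\omega)}\le\frac1{1-r-\omega}.$$

The rule for choosing inputs does not depend on $\theta$, so it cancels from the likelihood ratio of the whole experiment. Lemma 1 gives

$$V_F\ge(1-r-\omega)\,v^2J^2. \tag{A3}$$

**(3) Reused seeds.** Use Algorithm 1 with the bisection rule and $y_0=1$. An output exceeds 1 exactly when the input lies in $E$. For the empty type, the search stops after one run and $Z(y_\alpha)=0$. The mean cost is therefore

$$\bar c\le1+\varepsilon+(r+\omega)K\le1+2\varepsilon+\omega K .$$

For the orthant type, $a_i\le\ell\le N_0\Delta$, so $t^*\in E$. The search returns $c_i\le a_i\le c_i+\Delta$ for every $i$. Hence $E\subseteq B$ and $p(B)\le e^{\varepsilon}p(E)$. The second term of $Z(y_\alpha)$ vanishes, and

$$\mathbb E[Z(y_\alpha)^2\mid a]=v\,p(B)\,p(E)\le v\,e^{\varepsilon}e^{-2|a|}.$$

For the level-set type, we use $Z\le1+1/\varepsilon$. Lemma 2 and $\bar c\ge1$ now give

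$$V_R+\alpha^2\le(1+2\varepsilon+\omega K)\big\{v\,e^\varepsilon Q+\omega(1+1/\varepsilon)^2\big\}. \tag{A4}$$

**(4) Choice of $\omega$.** As $\omega\downarrow0$, the ratio of the right sides of (A3) and (A4) tends to

$$\frac{(1-r)e^{-\varepsilon}}{(1+\varepsilon)(1+2\varepsilon)}\,\rho(\mu)\ \ge\ (1-\varepsilon)^3(1-2\varepsilon)\,\rho(\mu)\ >\ (1-5\varepsilon)\,\rho(\mu).$$

The right side of (A4), divided by $vQ$, tends to $(1+2\varepsilon)e^\varepsilon<1+4\varepsilon$. A sufficiently small $\omega>0$ therefore gives all three inequalities. ∎

### A7 | Proof of Theorem 4

Part (a) and the upper bound in (c) follow from Theorem 2. Taking $\varepsilon=1/L$ in $\Lambda_d$ gives $\lambda=L+\log L+d\log2$, which proves the upper bound in (b).

For the lower bounds, apply Theorem 3 with $\varepsilon=1/L$. If $d\le L^2$, then $K=O(L^2\log L)$. Hence, with absolute constants,

$$\ell=L-O(\log L),\qquad G_d(\alpha)\ge(1-5/L)\,\rho(\mu). \tag{A5}$$

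For $\kappa>0$, let $\mu_\kappa$ be the $d$-fold product of the measure $\delta_0(dx)+\kappa e^{\kappa x}dx$ on $[0,\infty)$, where $\delta_0$ is the unit mass at zero. It satisfies $\mu_\kappa\{a\le t\}=e^{\kappa|t|}$.

**(1) Fixed dimension.** Let $\mu$ be the restriction of $\mu_2$ to $\{|a|\le\ell\}$. For $|t|\le\ell$, we have $\sqrt{\mu\{a\le t\}}\,p(t)=1$. Hence $J(\mu)\ge\ell^d/d!$. Splitting according to the number $j$ of nonzero coordinates of $a$ gives

$$Q(\mu)=\sum_{j=0}^d\binom dj\frac{(2\ell)^j}{j!}=\{1+O(1/\ell)\}\frac{(2\ell)^d}{d!}.$$

Thus $\rho(\mu)\ge\{1-O(1/\ell)\}\,\ell^d/(2^dd!)$. Together with (A5), this proves (b).

**(2) A corner measure for any dimension.** For $0<\eta<1$, put

$$\kappa=2(1-\eta),\qquad \bar a=\frac{d\kappa}{\eta(2-\eta)},\qquad u=\sqrt{8\bar a/\eta}.$$

The sum $\bar a+u$ is continuous in $\eta$. It tends to $\infty$ as $\eta\to0$ and to 0 as $\eta\to1$. Choose $\eta$ so that $\bar a+u=\ell$. Let $\mu$ be the restriction of $\mu_\kappa$ to the shell

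$$\Sigma=\{a:\bar a-u\le|a|\le\bar a+u\}.$$

We introduce an auxiliary probability $\tilde{\mathbb P}$. Draw $T\sim p_\eta$. Given $T=t$, draw $a$ from $\mu_\kappa$ restricted to $\{a\le t\}$ and normalized by $e^{\kappa|t|}$. Since $\eta+\kappa=2-\eta$, integrating out $T$ gives

$$\tilde{\mathbb P}(da)=\Big(\frac{\eta}{2-\eta}\Big)^de^{-(2-\eta)|a|}\mu_\kappa(da). \tag{A6}$$

The coordinates of $a$ are thus independent. Each is exponential with rate $\eta$ with probability $\kappa/(2-\eta)$, and is zero otherwise. So $|a|$ has mean $\bar a$ and variance at most $2\bar a/\eta=u^2/4$. Chebyshev's inequality gives $P_\Sigma:=\tilde{\mathbb P}(a\in\Sigma)\ge3/4$.

By construction, $\mu\{a\le t\}=e^{\kappa|t|}\,\tilde{\mathbb P}(a\in\Sigma\mid T=t)$. Using $\sqrt x\ge x$ on $[0,1]$,

$$J(\mu)\ge\int e^{-\eta|t|}\,\tilde{\mathbb P}(a\in\Sigma\mid T=t)\,dt=\eta^{-d}P_\Sigma .$$

By (A6),

$$Q(\mu)=\Big(\frac{2-\eta}{\eta}\Big)^d\,\tilde{\mathbb E}\big[e^{-\eta|a|};\,a\in\Sigma\big]\le\Big(\frac{2-\eta}{\eta}\Big)^de^{-\eta(\bar a-u)}P_\Sigma .$$

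Since $\bar a-u=\ell-2u$, these two bounds give

$$\rho(\mu)\ge\tfrac34\{\eta(2-\eta)\}^{-d}e^{\eta\ell-2\eta u}\ge\tfrac34\exp\{\psi_d(\ell)-2\eta u\}.$$

The objective defining $\psi_d(\bar a)$ is convex, and its derivative vanishes at our $\eta$. Hence $\eta\bar a\le\psi_d(\bar a)\le\psi_d(L)$, and $2\eta u=\sqrt{32\eta\bar a}\le\sqrt{32\psi_d(L)}$. We conclude that

$$\log\rho(\mu)\ge\psi_d(\ell)-\sqrt{32\,\psi_d(L)}-\log(4/3). \tag{A7}$$

**(3) The case $d\le L^2$.** Write $\psi=\psi_d(L)$. Taking $\eta=1$ in the definition gives $\psi\le L$. Using $\psi\ge\psi_1(L)$ and $\eta(2-\eta)\le2\eta$ gives $\psi\ge1+\log(L/2)$. Thus $\psi\to\infty$ uniformly in $d$.

The function $\psi_d$ is a minimum of affine functions and vanishes at zero. It is therefore concave, and

$$\psi_d(\ell)\ge\frac\ell L\,\psi=\psi-O\Big(\frac{\psi\log L}{L}\Big)=\psi-o(\sqrt\psi),$$

where the last step uses $\psi\le L$. With (A5) and (A7), this gives, uniformly in $d\le L^2$,

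$$\log G_d(\alpha)\ge\psi-\{\sqrt{32}+o(1)\}\sqrt\psi. \tag{A8}$$

**(4) The case $d>L^2$.** Let $d'=\lfloor L^2\rfloor$. Adding inputs on which $M$ does not depend changes neither $V_F$ nor $V_R$, so $G_d\ge G_{d'}$. Put $z=1-\eta$ and use $-\log(1-z^2)\ge z^2$. For large $L$, this gives

$$\psi_{d'}(L)\ge L-\frac{L^2}{4d'}\ge L-1\ge\psi_d(L)-1 .$$

Since also $\psi_{d'}(L)\le\psi_d(L)$, the bound (A8) extends to all $d$. As $\sqrt{32}<6$, part (c) follows. ∎

### A8 | Proof of Theorem 5

The lower bound is Theorem 1. For the upper bound, use Algorithm 1 with the following search rule. Run the inputs $t_j=L-j\log2$ for $j=0,1,\dots$, as long as $t_j>0$. Stop at the first $j$ whose output is at most $y_\alpha$, and return $B=\{t\ge t_j\}$. If there is no such $j$, return the whole input space. The rule uses the quantile of the unperturbed model, as the definition of $V_R$ permits.

By monotonicity, $A_\xi\subseteq B$. Let $k$ be the number of search runs whose output exceeds $y_\alpha$. If $k=0$, then $p(B)=\alpha$. If $k\ge1$, then $g\ge2^{k-1}\alpha\ge k\alpha$ and $p(B)=\min\{1,2^k\alpha\}\le2g$.

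The search therefore makes at most $1+g/\alpha$ runs, which is at most 2 on average. Including Steps 2 and 3, we have $\bar c\le3+\varepsilon$. Also,

$$\mathbb E[Z(y_\alpha)^2]=\mathbb E[p(B)g]\le\mathbb E[(\alpha+2g)g]=\alpha^2+2W .$$

Lemma 2 gives $V_R\le2(3+\varepsilon)W$. Let $\varepsilon\downarrow0$. ∎
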